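# The Sharp Dependence on the Number of Pieces in the Adaptive Rate of Log-Concave Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-concave maximum likelihood estimator (MLE) in $\mathbb R^d$ when the negative logarithm of the true density is a maximum of $k$ affine functions. Kur and Guntuboyina (2025) showed that, up to logarithms, its worst-case risk lies between $k^{4/d}n^{-4/d}$ and $k^{4(d-1)/d}n^{-4/d}$. We show that neither bound is tight. For every $d\ge8$, and $k$ up to a small power of $n$, the worst-case risk is
$$k^{\frac4d+\frac2{d-2}}\,n^{-\frac4d}$$
up to logarithmic factors. For $d\in\{5,6,7\}$ we improve both bounds without closing the gap. The upper bounds allow arbitrary polyhedral supports. The proof replaces triangulations by coverings with Macbeath regions, which we count using a Gauss map inequality and Shannon entropy.

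## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a log-concave density $f_0$ on $\mathbb R^d$, with law $\mathbb P_0$ and empirical measure $\mathbb P_n$. The log-concave MLE $\widehat f_n$ maximizes $\int\log f\,d\mathbb P_n$ over all log-concave densities $f$. It exists and is unique almost surely when $n\ge d+1$ (Cule et al., 2010). We measure its error by
$$d_X^2(\widehat f_n,f_0):=\int\log\frac{\widehat f_n}{f_0}\,d\mathbb P_n ,$$
which dominates both $KL(\widehat f_n\|f_0)$ and the squared Hellinger distance $h^2(\widehat f_n,f_0)$ (Kim et al., 2018). For $d\ge2$, the minimax rate in $h^2$ is $n^{-2/(d+1)}$ up to logarithms, and the MLE attains it (Kim and Samworth, 2016; Kur et al., 2019).

The MLE converges faster at piecewise log-affine densities. For a polyhedron $\mathcal P$, let $\mathcal G(k,\mathcal P)$ consist of the densities $\exp(-\max_{i\le k}L_i)\mathbf 1_{\mathcal P}$ with each $L_i$ affine. Let $\mathcal G_d(k)$ consist of those with $\mathcal P=[-1/2,1/2]^d$ that are bounded below on $\mathcal P$ by a fixed $c_d\in(0,1)$.

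Up to logarithms, the risk over $\mathcal G_d(k)$ is at most $k/n$ for $d\le2$ and $k^2/n$ for $d=3$ (Kim et al., 2018; Feng et al., 2021). For $d\ge4$ and $k\lesssim\sqrt n$, Kur and Guntuboyina (2025) proved that
$$k^{\frac4d}n^{-\frac4d}(\log n)^{-4}\lesssim\sup_{f_0\in\mathcal G_d(k)}\mathbb E\,d_X^2(\widehat f_n,f_0)\lesssim k^{\frac{4(d-1)}d}n^{-\frac4d}(\log n)^{12}.\tag{1}$$
Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$. The bounds in (1) identify the power of $n$. They say much less about the power of $k$: as $d$ grows, one exponent tends to $0$ and the other to $4$.

**Our contributions:** We prove that for $d\ge8$ the correct exponent of $k$ is
$$\gamma_d:=\frac4d+\frac2{d-2}.$$
This greatly enlarges the range in which the MLE is known to adapt. Ignoring logarithms, the upper bound in (1) beats the minimax rate for $k\ll n^{(d+2)/(2d^2-2)}$, and this exponent tends to $0$. Our bound does so for $k\ll n^{(d^2-4)/((d+1)(3d-4))}$, and this exponent tends to $1/3$. We also show that the natural guess $(k/n)^{4/d}$ is false for every $d\ge5$.

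**Organization of this paper:** The theorems are stated in §2 and compared with earlier work in §3. Open questions appear in §4. Theorem 1 is proved in §5, and §6 outlines the proof of Theorem 2. The appendices contain the standard facts we use, the empirical process part of Theorem 1, and the full proof of Theorem 2.

## 2 Main Results

Set $\bar\gamma_d:=\gamma_d$ for $d\ge8$, and $\bar\gamma_5:=1.88$, $\bar\gamma_6:=1.49$, $\bar\gamma_7:=1.07$.

**Theorem 1.** *Let $d\ge5$ and $n\ge d+1$. Let $f_0\in\mathcal G(k,\mathcal P)$, where $\mathcal P$ is a possibly unbounded polyhedron with $m\ge0$ facets. Then*
$$\mathbb E\,d_X^2(\widehat f_n,f_0)\lesssim(k+m)^{\bar\gamma_d}\log^C(k+m)\left(\frac{\min\{\log n,\,(k+m)^{1/d}\}}{n}\right)^{4/d}.$$

No lower bound on $f_0$ is assumed, and the constant does not depend on the slopes or shapes of the pieces. The next result shows that the exponent cannot be lowered when $d\ge8$.

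**Theorem 2.** *Let $d\ge5$ and $k\ge C$. There is $f_0\in\mathcal G_d(k)$ such that, for all $n\ge k^{3d}$,*
$$\mathbb E\,d_X^2(\widehat f_n,f_0)\gtrsim k^{\gamma_d}n^{-4/d}.$$
*If $d\ge8$ and $n\ge k^C$, then also $\mathbb E\,h^2(\widehat f_n,f_0)\gtrsim k^{\gamma_d}n^{-4/d}(\log n)^{-C}$.*

The exponents of $k$ compare as follows.

| $d$ | Lower bound in (1) | Theorem 2 | Theorem 1 | Upper bound in (1) |
|---|---|---|---|---|
| 5 | 0.80 | 1.47 | 1.88 | 3.20 |
| 6 | 0.67 | 1.17 | 1.49 | 3.33 |
| 7 | 0.57 | 0.97 | 1.07 | 3.43 |
| 8 | 0.50 | $5/6$ | $5/6$ | 3.50 |
| 10 | 0.40 | 0.65 | 0.65 | 3.60 |

## 3 Discussion

Earlier adaptive bounds, for densities and for convex regression, count the simplices needed to triangulate the cells on which the truth is affine (Feng et al., 2021; Kur et al., 2020; Kur and Guntuboyina, 2025). A triangulation with $\triangle$ simplices gives the rate $(\triangle/n)^{4/d}$, up to logarithms. Since $\triangle$ can be of order $k^{\lceil d/2\rceil}$, this count cannot give an exponent of $k$ below $2$. The recent sharp worst-case rates of Wang (2026) for convex regression concern the dependence on $n$.

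We weight the parts of a cell by their volume. Informally, a region of probability $\pi$ that can be doubled inside its cell contributes $\pi(n\pi)^{-4/d}$ to the risk. The Macbeath regions have this doubling property. They play the role of the dyadic boxes of Guntuboyina and Sen (2013).

The two terms of $\gamma_d$ have separate origins. Having $k$ cells costs $k^{4/d}$. Each cell can also approximate a cylinder over a $(d-1)$-dimensional ball using about $k$ facets, which costs another $k^{2/(d-2)}$. The upper bound must exclude two worse possibilities: that most cells are round in every direction, and that intersections of facets create many more large Macbeath regions. Lemmas 4 and 3, respectively, do this.

Several ingredients come from earlier work.

- Coverings by Macbeath regions go back to Bárány and Larman (1988).
- Arya et al. (2022) count such regions by packing in a body and in its polar. Inequalities (3) and (4) below refine those two counts.
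- The function $\phi$ in Lemma 2 is the universal barrier of Nesterov and Nemirovskii (1994).
- The reduction to convex level sets in §B follows Carpenter et al. (2018) and Kur et al. (2019).

## 4 Future Work and Open Problems

Our bounds do not match for $d\in\{5,6,7\}$, and we do not treat $d\le4$. The condition $d\ge8$ enters the upper bound only through the numerical inequality $\sigma_d\ge(2d+4)/(d-4)$ at the end of §5.6.

Theorem 2 requires $n$ to be polynomially larger than $k$. It would be interesting to find the worst-case risk for all pairs $(k,n)$, and to decide which logarithmic factors are necessary.

## 5 Proof of Theorem 1

**Notations:** We write $|A|$ for volume, and set
$$\alpha:=\frac4d,\qquad\beta:=\frac5{d+1},\qquad\chi:=\min\Big\{1,\frac4{d-3}\Big\},\qquad\theta:=\frac{\chi(1-\alpha)}{d-1}.$$
Then $\alpha<\beta<1$ and $d\theta\le\alpha$. For a convex body $B$, the centered Macbeath region at $x$ and its volume are
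$$M_B(x):=(B-x)\cap(x-B),\qquad v_B(x):=|M_B(x)|.$$
We drop the subscript when the body is clear. A polytope is written as $\{x:\ell_p(x)\ge0\text{ for all }p\}$, with one affine function $\ell_p$ for each facet. The standard facts (P1)–(P7) are listed in §A.

If $F$ is a maximum of finitely many affine functions, its *cells* in a polytope $\Omega$ are the full-dimensional sets $A=\{x\in\Omega:F(x)=L_A(x)\}$, where $L_A$ is one of those functions. Define the affine invariant
$$\mathcal I_a(F,\Omega):=|\Omega|^{a-1}\sum_A\int_Av_A(x)^{-a}dx\ \ge1 .$$

### 5.1 Step I: Reducing the risk to Macbeath regions

Write $f_0=\|f_0\|_\infty e^{-F}$ on $\mathcal P$, with $F=\max_{i\le k}L_i$. For integers $q\ge1$, the set $\Omega_q:=\{x\in\mathcal P:F\le q\}$ is a polytope with at most $k+m$ facets. Choose a maximal subfamily of the $L_i$ that is $1/n$-separated in $L^\infty(\Omega_q)$, and let $F_q$ be its maximum. Then $0\le F-F_q\le1/n$ on $\Omega_q$. Put
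$$S_a:=\sum_{q\ge1}q^3(q^de^{-q})^{1-a}\,\mathcal I_a(F_q,\Omega_q).$$

**Lemma 1.** *We have $\mathbb E\,d_X^2(\widehat f_n,f_0)\lesssim S_\alpha n^{-\alpha}$. Moreover, for every $\Lambda\ge1$,*
$$\mathbb E\,d_X^2(\widehat f_n,f_0)\lesssim\Lambda\,\mathbb E\,h^2(\widehat f_n,f_0)+\frac{S_\alpha n^{-\alpha}}{\Lambda}+S_\beta n^{-\beta}+\frac\Lambda n.\tag{2}$$

The proof is in §B. The rest of this section bounds $\mathcal I_\alpha$.

### 5.2 Step II: A Gauss map inequality

For an interior point $x$ of a polytope, let $J(x)$ be a set of $d$ facets maximizing $|\det(\nabla\ell_p/\ell_p(x))_{p\in J}|$, with ties broken by a fixed rule. By Cramer's rule, the parallelotope $\{u:|\nabla\ell_p\cdot u|\le\ell_p(x),\ p\in J(x)\}$ lies between $M(x)$ and $dM(x)$. Hence
$$v(x)\asymp\frac{\prod_{p\in J(x)}\ell_p(x)}{|\det(\nabla\ell_p)_{p\in J(x)}|}.$$

**Lemma 2.** *Let $z$ be an interior point of a polytope, let $\mathcal J$ be a set of facets, and put $N:=\{u:|\nabla\ell_p\cdot u|\le\ell_p(z),\ p\in\mathcal J\}$. Let $0<\delta\le1$. Suppose that each $x$ in a measurable set $E$ satisfies $J(x)\subset\mathcal J$ and $\delta\le\ell_p(x)/\ell_p(z)\le C$ for all $p$. Then*
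$$\int_E\frac1{v(x)^2}\prod_{p\in J(x)}\frac{\ell_p(x)}{\ell_p(z)}\,dx\lesssim\frac{\log^d(2/\delta)}{|N|}.$$

*Proof.* We may assume that $E$ is nonempty, so that $N$ is bounded. Normalize $\ell_p(z)=1$, take $C\ge1$, and let $B:=\{\ell_p\ge0,\ p\in\mathcal J\}\cap(z+2CN)$. On the interior of $B$ define
$$\phi(x):=\log\int\exp\Big(-\max_{x'\in B}y\cdot(x'-x)\Big)dy .$$
The gradient and Hessian of $\phi$ at $x$ are the mean and covariance of $\Gamma U$. Here $U$ is uniform on the polar body $(B-x)^\circ$, and $\Gamma$ is an independent Gamma$(d+1)$ variable.

The polar body contains $0$ and $-\nabla\ell_p/\ell_p(x)$ for $p\in\mathcal J$. The standard deviation of a linear function on a convex body is comparable to its range. Therefore
$$\nabla\phi(x)\in(d+1)(B-x)^\circ,\qquad\nabla^2\phi(x)\succeq c\,\frac{\nabla\ell_p\nabla\ell_p^\top}{\ell_p(x)^2}\quad(p\in\mathcal J).$$

Let $x_t:=(1-t)x+tz$ and $\psi(x):=\int_0^1\phi(x_t)dt$. For $x\in E$ we have $x_t+\max\{t,\delta\}N\subset B$, so $\nabla\psi(x)\in C\log(2/\delta)N^\circ$. For each $p\in\mathcal J$ we also have
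$$\nabla^2\psi(x)\succeq c\int_0^{1/2}\frac{\nabla\ell_p\nabla\ell_p^\top}{(\ell_p(x)+t)^2}\,dt\succeq c'\,\frac{\nabla\ell_p\nabla\ell_p^\top}{\ell_p(x)}.$$
Averaging over $p\in J(x)$ and taking determinants gives $\det\nabla^2\psi(x)\gtrsim v(x)^{-2}\prod_{p\in J(x)}\ell_p(x)$. Since $\psi$ is strictly convex, $\nabla\psi$ is injective. The change of variables formula and $|N^\circ|\lesssim1/|N|$ finish the proof. $\square$

### 5.3 Step III: The single cell lemma

Let $P$ be a polytope with centroid $c_P$, and number its facets $1,2,\dots$ in any order. Define
$$N_r:=\{u:|\nabla\ell_p\cdot u|\le\ell_p(c_P)\text{ for all }p\ge r\}.$$
The ratio $|N_r|/|P|$, which may be infinite, measures how much $P$ expands when its first $r-1$ facets are removed.

**Lemma 3.** *If $P$ has at most $K$ facets, then*
$$\int_Pv_P^{-\alpha}\lesssim|P|^{1-\alpha}K^{\bar\gamma_d-\alpha}(\log K)^C\max_r\Big(\frac{r|P|}{|N_r|}\Big)^\theta .$$

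This is the main geometric estimate. It is proved in §5.6.

### 5.4 Step IV: Summing over the cells

The last factor in Lemma 3 can be a power of $K$, as it is when $P$ approximates a ball. We show that it is small on average over the cells of a convex function.

**Lemma 4.** *Let $F$ be a maximum of affine functions $L_i$ that are $\varepsilon$-separated in $L^\infty(\Omega)$, where $\varepsilon\le1$. Suppose that $\max_\Omega F-\min_\Omega F\le1$, and that the number of functions plus the number of facets of $\Omega$ is at most $K$. Then*
$$\mathcal I_\alpha(F,\Omega)\lesssim K^{\bar\gamma_d}(\log K)^C\min\{\log(2/\varepsilon),K^{1/d}\}^{\alpha}.$$

*Proof.* Take $|\Omega|=1$. By (P4), the cells of volume less than $K^{-C}$ contribute $O(1)$, and we discard them.

Let $A$ be a remaining cell, with centroid $c_A$. Each facet of $A$ that is not contained in $\partial\Omega$ is defined by some $L_A-L_i\ge0$. Fix one such $i$ for each facet, and call $(L_A-L_i)(c_A)$ the *height* of the facet. By (P1) and (P5), every height is at least $c\varepsilon K^{-C}$.

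Order these facets by increasing height. Put the facets in $\partial\Omega$ last, and give them infinite height. Let $r_A$ attain the maximum in Lemma 3, and let $N_A$ be the corresponding set $N_r$. Group the cells by the dyadic interval $(\rho/2,\rho]$, $\rho\le1$, that contains the height of facet $r_A$, with one extra group for heights above $1$. There are $T\lesssim\log(K/\varepsilon)$ groups. We claim that, in each group,
$$\sum_A|A|\Big(\frac{r_A}{K|N_A|}\Big)^{1/d}\lesssim1.$$

Fix $\rho$. For each index $i$ assigned to a facet, let $B_i(t):=\{x\in\Omega:F-L_i\le t\}$. The convex function $F-L_i$ has minimum zero on $\Omega$, so $|B_i(C\rho)|\lesssim|B_i(\rho)|$. Let $e_i$ be the centroid of $B_i(\rho)$, and put $O_i:=e_i+\frac12M_{B_i(\rho)}(e_i)$. Then $|O_i|\asymp|B_i(\rho)|$.

Suppose that $O_i$ meets $O_j$. The affine function $\rho+L_i-L_j$ is nonnegative on $B_i(\rho)$ and is at most $2\rho$ at a point of $O_i$. By (P1), it is at most $4(d+1)\rho$ on $B_i(\rho)$. Thus $B_i(\rho)\subset B_j(4(d+1)\rho)$.

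Choose a maximal disjoint family of the $O_j$, and assign each $i$ to a chosen $j$ such that $O_i$ meets $O_j$. Let $k_j$ be the number of indices assigned to $j$. Put $\rho^*:=4(d+1)^2\rho$ and $B_j^*:=B_j(\rho^*)$. Then
$$\sum_jk_j\le K,\qquad\sum_j|B_j^*|\lesssim1.$$
If $i$ defines one of the first $r_A$ facets of $A$, then $c_A\in B_i(\rho)$. For the $j$ to which $i$ is assigned, (P1) applied to $L_A-L_j$ on $A$ then gives $A\subset B_j^*$. Therefore $r_A\le\sum_{j:A\subset B_j^*}k_j$.

Next, suppose that $A\subset B_j^*$ and $c_A\pm u\in B_j^*$. For every piece $L$ of $F$,
$$|\nabla(L-L_j)\cdot u|\le\rho^*+(L_j-L)(c_A)\le\rho^*+(L_A-L)(c_A).$$
Apply this to $L_A$ and to the pieces defining facets of height at least $\rho/2$. Since also $B_j^*\subset\Omega$, we obtain $u\in CN_A$. By (P1), $v_{B_j^*}(x)\lesssim v_{B_j^*}(c_A)\lesssim|N_A|$ for $x\in A$. Now (P3) and Hölder's inequality give
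$$\sum_A|A|\Big(\frac{r_A}{|N_A|}\Big)^{1/d}\lesssim\sum_jk_j^{1/d}\int_{B_j^*}v_{B_j^*}^{-1/d}\lesssim\sum_jk_j^{1/d}|B_j^*|^{1-1/d}\lesssim K^{1/d}.$$
For the extra group, the same computation applies with the single body $B_j^*=\Omega$, the constant function $L_j=\min_\Omega F$, $\rho^*=1$ and $k_j=K$. This proves the claim.

Since $(\alpha-\theta)+d\theta\le1$, Hölder's inequality with weights $|A|$ yields
$$\sum_A|A|^{1-\alpha}\Big(\frac{r_A|A|}{|N_A|}\Big)^\theta=K^\alpha\sum_A|A|\Big(\frac1{K|A|}\Big)^{\alpha-\theta}\Big(\frac{r_A}{K|N_A|}\Big)^{\theta}\lesssim K^\alpha T^{d\theta}.$$
The left side is also $\lesssim K^{\alpha+\theta}$, because $r_A\le K$ and $|N_A|\gtrsim|A|$. Lemma 3 and $d\theta\le\alpha$ complete the proof. $\square$

### 5.5 Step V: Concluding the theorem

Apply Lemma 4 to $F_q/(q+1)$ on $\Omega_q$, with $K=2k+m$ and $\varepsilon=1/(n(q+1))$. Summing over $q$ gives
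$$S_\alpha\lesssim K^{\bar\gamma_d}(\log K)^C\min\{\log n,K^{1/d}\}^\alpha.$$
Theorem 1 now follows from Lemma 1. $\square$

### 5.6 Proof of Lemma 3

Normalize so that $|P|=1$, $c_P=0$ and $\ell_p(0)=1$. Put $\lambda:=\log K$ and $\mu:=\log\max_r(r/|N_r|)\ge0$. Fix a net of $P$ that contains $0$, and let $[x]$ be the net point assigned to $x$, as in (P2). Write $x\preceq z$ if $\ell_p(x)\lesssim\ell_p(z)$ for all $p$.

**Fixing the scales.** By (P4) with $a=\beta$, the set $\{v<K^{-C}\}$ contributes $O(1)$ to the integral, and we discard it. By (P5), each remaining $x$ satisfies $\ell_p(x)\gtrsim K^{-C}$ for all $p$. Write $J(x)=\{J_1<\dots<J_d\}$, and define integers $t_s$ by $e^{-t_s-1}<\ell_{J_s}(x)\le e^{-t_s}$.

Given a net point $z$ with $\ell_p(x)\le\frac54(d+1)\ell_p(z)$ for all $p$, let $z^{(s)}$ be the net point assigned to the centroid of
$$\{x'\in P:\ \ell_{J_s}(x')\le e^{-t_s},\ \ \ell_p(x')\le2(d+1)\ell_p(z)\text{ for all }p\}.$$
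This convex body contains $x$. By (P1), $\ell_p(x)\le\frac54(d+1)\ell_p(z^{(s)})$ for all $p$. Moreover, $z^{(s)}\preceq z$ and $\ell_{J_s}(z^{(s)})\asymp e^{-t_s}$. Starting from $z=0$, define $z_s:=0^{(s)}$ and $z_{sl}:=z_s^{(l)}$ for $l\ne s$.

By the pigeonhole principle, a set $E$ carrying a $\lambda^{-C}$ fraction of the remaining integral has the following properties:

- the $t_s$ are constant on $E$;
- $J_1\in[r,2r)$ and $v\asymp V$ on $E$, for a fixed integer $r$ and a fixed $V$;
- for all $i,s,l\le d$, the values $\ell_{J_i}(z_s)$ and $\ell_{J_i}(z_{sl})$ are constant on $E$ up to a factor of $2$.

Set
$$w:=-\log|E|,\qquad G:=\log(|E|/V),\qquad g:=G-\lambda,\qquad\omega_s:=w-t_s.$$
We must bound $\log(|E|V^{-\alpha})=\alpha G-(1-\alpha)w$. *In the rest of this proof, relations between logarithmic quantities hold up to an additive $O(\log\lambda)$.* We use only boundedly many of them, so the total loss is a power of $\log K$.

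**Two basic inequalities.** Let $X$ be uniform on $E$, and let $H$ denote Shannon entropy. A *chain* is a list $Z=(Z_1,\dots,Z_q)$ of net points, each a function of $X$, with $X\preceq Z_q\preceq\dots\preceq Z_1$. Let $E_Z$ be the part of $E$ on which the chain takes its realized value. Define
$$G(Z):=\mathbb E\log\frac{|E_Z|}V=G-H(Z),$$
$$w(Z):=\mathbb E\log\frac{v(Z_q)}{|E_Z|}=w+H(Z)+\mathbb E\log v(Z_q).$$
By (P1), $w(Z)\ge0$. For the chain $(0)$, these two quantities are $G$ and $w$.

Suppose that $(Z,Z')$ is a chain, and that in every outcome some facet satisfies $\ell_p(Z')\lesssim e^{-t}\ell_p(Z_q)$. Then
$$w(Z,Z')\le w(Z)-t.\tag{3}$$
To see this, condition on $Z$ and write $z=Z_q$. The disjoint sets $z'+\frac1{10}M(z')$, over the possible values $z'$ of $Z'$, lie in
$$D(z):=\{x\in P:\ell_p(x)\le C\ell_p(z)\text{ for all }p\},$$
which has volume $\lesssim v(z)$. If $\rho:=C'e^{-t}<1$, they also avoid the subset $(1-\rho)D(z)+\rho z$. In either case $\sum_{z'}v(z')\lesssim e^{-t}v(z)$, and Jensen's inequality gives (3).

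Suppose next that $\ell_{J_l}(Z_q)/\ell_{J_l}(X)\asymp e^{t_l(Z)}$ for constants $t_l(Z)$. Lemma 2, applied to each $E_Z$ with $\mathcal J$ the set of all facets, gives
$$2G(Z)+w(Z)\le\sum_{l=1}^dt_l(Z).\tag{4}$$
Taking $Z'=[X]$ in (3) shows also that $t_l(Z)\le w(Z)$. In particular, $\omega_s\ge0$.

Finally, apply Lemma 2 with $z=0$ and $\mathcal J=\{p\ge r\}$. Since $\log|N_r|\ge\max\{0,\log r-\mu\}\ge\chi(\log r-\mu)$, we get
$$(d-1)w\ge2G+\chi(\log r-\mu)+\sum_s\omega_s.\tag{5}$$
It remains to bound $\sum_s\omega_s$ from below.

**One facet.** Write $G_s,w_s$ for the values of the chain $(z_s)$, and $G_{sl},w_{sl}$ for those of $(z_s,z_{sl})$. Put $t_{sl}:=t_l(z_s)$.

For the chain $(z_s,z_{sl})$, the terms $s$ and $l$ on the right of (4) vanish, and each other term is at most $w_{sl}$. Hence $2G_{sl}\le(d-3)w_{sl}$. By (3),
$$t_{sl}\le w_s-\tfrac2{d-3}G_{sl}^+,\qquad w_s\le\omega_s,\tag{6}$$
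where $a^+:=\max\{a,0\}$. Substituting this into (4) for the chain $(z_s)$ gives
$$(d-2)\omega_s\ge2G_s+\tfrac2{d-3}\sum_{l\ne s}G_{sl}^+.\tag{7}$$

The point $z_s$ is a function of $J_s$, and $z_{sl}$ is a function of $(z_s,J_l)$. Therefore $G_s\ge g$ for all $s$. As $J_1$ takes at most $r$ values, we also have $G_1\ge\lambda+g-\log r$ and $G_{1l}\ge g-\log r$. Since
$$\tfrac2{d-2}\le\chi\le\tfrac4{d-3}=\tfrac2{d-2}+\tfrac{2(d-1)}{(d-2)(d-3)},$$
inequality (7) implies, whatever the sign of $g-\log r$, that
$$\max_s\omega_s\ge\omega_1\ge\tfrac2{d-2}\lambda+\chi(g-\log r).\tag{8}$$

**Two facets.** Suppose that $g>0$. Choose $j$ minimizing $\omega_j$, and put $o_l:=\frac2{d-3}\min\{G_{jl}^+,g\}$. We claim that, for every $i\ne j$,
$$(d-2)\omega_j\ge4g-(d-3)o_i+\sum_{l\ne j}\min\{o_l,\ o_i+\omega_l-\omega_i\}.\tag{9}$$
If $G_{ji}\ge g$, this follows from (7). We may therefore assume that $2G_{ji}\le(d-3)o_i$.

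We move $z_j$ toward the centroid until it is equally far from the facets $J_i$ and $J_j$. Put $u:=t_i-t_{ji}$, so that $\ell_{J_i}(z_j)\asymp e^{-u}$. Let $\eta:=ce^{-u}\le\frac12$ and $y:=[(1-\eta)z_j]$. Then $y$ is a function of $z_j$, and
$$\ell_p(y)\asymp\ell_p(z_j)+\eta\quad\text{for all }p.$$
Since $t_j\ge t_i$, we have $\ell_{J_j}(y)\asymp\ell_{J_i}(y)\asymp\eta$. Define
$$\tau:=w-u-w(y)=-u-H(y)-\mathbb E\log v(y).$$
We first show that
$$H(y\mid J_i)\le\tfrac{d-2}2\,\tau.\tag{10}$$

Let $z^*$ be the net point assigned to the centroid of $P\cap\{\ell_{J_i}\le C\eta\}$, with $C$ large enough that this cap contains $y$. Then $z^*$ is a function of $J_i$, and $y\preceq z^*$. By (3), $H(z^*)+\mathbb E\log v(z^*)\le-u$.

Fix a value of $z^*$, a facet function $\ell$ with $\ell(z^*)\asymp\eta$, and a point $x_0\in P$ with $\ell(x_0)=0$. Slice $D(z^*)$ by the level sets of $\ell$, and normalize $(d-1)$-dimensional volume so that integration over the levels gives $d$-dimensional volume.

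If $\ell_p(x)\gtrsim\eta$ for all $p$, then $\pm c\eta x_0\in M(x)$. The central section of $M(x)$ parallel to the slices therefore has volume $\lesssim v(x)/\eta$. This has two consequences.

- Every slice of $D(z^*)\subset z^*+CM(z^*)$ has volume $\lesssim v(z^*)/\eta$.
- If $y$ is compatible with $z^*$, every point of $y+\frac1{10}M(y)$ has Macbeath volume $\lesssim v(y)/\eta$ within its slice.

Apply (P3) in dimension $d-1$, and integrate over the levels in $[0,C\eta]$. The disjoint sets $y+\frac1{10}M(y)$ with $v(y)\asymp V'$ have total volume $\lesssim v(z^*)^{1-2/d}(V')^{2/d}$. So there are $\lesssim(v(z^*)/V')^{1-2/d}$ of them. As $V'$ ranges over $O(\lambda)$ dyadic values,
$$H(y\mid z^*)\le\frac{d-2}d\,\mathbb E\log\frac{v(z^*)}{v(y)}.$$
Consequently
$$\tau\ge\mathbb E\log\frac{v(z^*)}{v(y)}-H(y\mid z^*)\ge\frac2{d-2}H(y\mid z^*)\ge\frac2{d-2}H(y\mid J_i),$$
which proves (10).

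Next, $H(J_i\mid y)\ge H(J_i\mid z_j)\ge H(z_{ji}\mid z_j)=G_j-G_{ji}$. Combining this with (10), $H(J_i)\le\lambda$ and the identity $H(y)=H(y\mid J_i)+H(J_i)-H(J_i\mid y)$, we obtain
$$2G(y)\ge4g-(d-3)o_i-(d-2)\tau.\tag{11}$$

Inequality (3) for the chain $(y,z_j)$ gives $w_j\le w(y)-(t_j-u)=\omega_j-\tau$. By (6), $t_{jl}\le\omega_j-\tau-o_l$ for all $l\ne j$. Finally,
$$t_j(y)=t_j-u,\qquad t_l(y)=\max\{t_{jl},\ t_{ji}+\omega_i-\omega_l\}\quad(l\ne j).$$
Thus (4) for the chain $(y)$ yields
$$2G(y)\le(d-2)(\omega_j-\tau)-\sum_{l\ne j}\min\{o_l,\ o_i+\omega_l-\omega_i\}.$$
When we compare this with (11), the terms in $\tau$ cancel, and (9) follows.

**Averaging.** Still assume $g>0$. Let $b\ne j$ maximize $\omega_b$, let $U:=\{1,\dots,d\}\setminus\{j,b\}$, and put $e_i:=\omega_i-\omega_j\ge0$. For $i\in U$, the term $l=b$ in (9) is nonnegative. Each term $l\in U$ is at least $\min\{o_i,o_l\}-e_i\mathbf 1_{l\ne i}$.

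Sum (9) over $i\in U$, and write $\nu(t):=\#\{i\in U:o_i>t\}$. This gives
$$(d-2)^2\omega_j+(d-3)\sum_{i\in U}e_i\ge4(d-2)g-\int_0^{2g/(d-3)}\nu(t)\big(d-3-\nu(t)\big)\,dt.$$
The integrand is at most $\lfloor(d-3)^2/4\rfloor$. Since $(d-1)(d-3)\le(d-2)^2$, the sum $\sum_{s\ne b}\omega_s=(d-1)\omega_j+\sum_Ue_i$ is at least $(d-1)/(d-2)^2$ times the left side. Adding (8), we conclude that
$$\chi\log r+\sum_s\omega_s\ge\frac{2\lambda}{d-2}+\sigma_dg,\qquad\sigma_d:=\chi+\frac{d-1}{d-2}\left(4-\frac{2\lfloor(d-3)^2/4\rfloor}{(d-2)(d-3)}\right).$$
If $g\le0$, then (8) and $\omega_s\ge0$ give the same inequality with $\chi$ in place of $\sigma_d$. Substitute these bounds into (5). Since $\chi\le(2d+4)/(d-4)$, in both cases
$$\alpha G-(1-\alpha)w\le\frac{2\lambda}{d-2}+\theta\mu+\frac{d-4}{d(d-1)}\Big(\frac{2d+4}{d-4}-\sigma_d\Big)g^+.\tag{12}$$

For $d=8$ we have $\sigma_8=\frac45+\frac{21}5=5=\frac{2d+4}{d-4}$. For $d\ge9$,
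$$\sigma_d\ge\frac72+\frac{15}{2(d-2)}\ge2+\frac{12}{d-4}=\frac{2d+4}{d-4}.$$
So the last term of (12) is nonpositive for $d\ge8$, which proves the lemma in these dimensions.

For $d=5,6,7$ we have $\sigma_d=\frac{53}9,\frac{67}{12},\frac{133}{25}$. Since $V\gtrsim K^{-C}$, (P4) with $a$ close to $1$ gives $g\le(\lfloor d/2\rfloor-1+10^{-3})\lambda$. The last term of (12) is then at most $0.406\lambda$, $0.323\lambda$ and $0.098\lambda$, respectively. In each case this is at most $(\bar\gamma_d-\gamma_d)\lambda$. $\square$

## 6 Overview on the proof of Theorem 2

We split the coordinates as $(s,y,z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ and use the convex function $\max\{g_1(s),g_2(y)+z\}$. Each of $g_1$ and $g_2$ approximates a quadratic with about $k$ pieces. The two families of cells meet along a wall, and their interaction resembles the classical examples of large Voronoi diagrams (see Erickson, 2003). A layer of thickness $k^{-2/(d-2)}$ along the wall splits into about $k^2$ regions, and in each of them the likelihood can overfit.

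To exhibit this overfitting, we first add a little curvature in the layer. We then lower the density on small sets that contain no data, as Kur and Guntuboyina (2025) do. The Hellinger bound follows by comparing the resulting gain with (2), in the spirit of Chatterjee (2014).

## A Definitions and Preliminaries

Let $B\subset\mathbb R^d$ be a convex body.

**(P1) Macbeath regions.** We have $M(x)=\{u:|\nabla\ell\cdot u|\le\ell(x)\text{ for all affine }\ell\ge0\text{ on }B\}$. For a polytope, the facet functions suffice. We use three consequences.

- If $y\in x+\rho M(x)$, then $|\ell(y)-\ell(x)|\le\rho\ell(x)$ for all such $\ell$.
- If $y\in B$ and $\ell(y)\le C\ell(x)$ for all such $\ell$, with $C\ge1$, then $y\in x+CM(x)$ and $M(y)\subset CM(x)$.
- Minkowski's centroid inequality states that $\ell\le(d+1)\ell(c_B)$ on $B$. Hence $v(c_B)\asymp|B|$.

**(P2) Nets.** A *net* is a maximal set of interior points $z$ for which the sets $z+\frac1{10}M(z)$ are disjoint. By maximality and (P1), each interior point $x$ lies in $z+\frac14M(z)$ for some net point $z$. We write $[x]$ for the first such point in a fixed enumeration. Volume comparison shows that the sets $z+\frac12M(z)$ have bounded overlap, and that $\sum_zv(z)^{1-a}\asymp\int_Bv^{-a}$ for $0\le a\le1$.

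**(P3) The wet part** (Bárány and Larman, 1988; see also Bárány, 2008). For every $\epsilon>0$,
$$|\{v_B\le\epsilon\}|\lesssim|B|^{1-\frac2{d+1}}\epsilon^{\frac2{d+1}}.$$
In particular, $\int_Bv_B^{-1/d}\lesssim|B|^{1-1/d}$.

**(P4) A crude bound.** If $P$ has at most $K$ facets and $0<a<1$, then $\int_Pv_P^{-a}\le C(a,d)K^{\lfloor d/2\rfloor}|P|^{1-a}$. Indeed, by the upper bound theorem, $P$ can be triangulated with $O(K^{\lfloor d/2\rfloor})$ simplices (Matoušek, 2002, Chapters 5–6). On each simplex $\Delta$, we have $v_P\ge v_\Delta$, and $v_\Delta/|\Delta|$ is at least a constant times the product of the $d$ smallest barycentric coordinates.

**(P5) Slabs.** For nonzero affine $\ell$, we have $|\{x\in B:|\ell(x)|\le\rho\max_B|\ell|\}|\lesssim\rho|B|$. This holds because a section of $B$ times the corresponding width is at most $d|B|$.

**(P6) Level sets.** For a log-concave density $f$ and $t\ge1$, we have $|\{f\ge\|f\|_\infty e^{-t}\}|\le e\,t^d/\|f\|_\infty$. The case $t=1$ follows from $\int f=1$, and the general case from concavity of $\log f$.

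**(P7) Empirical processes.** Let $d\ge5$, let $R$ be a centrally symmetric convex body, and let $R_0\subset R$ be measurable. Let $Q$ be a probability measure on $R$ with density $\lesssim1/|R|$, and let $Q_N$ be its empirical measure. Then
$$\mathbb E\sup_\psi|(Q_N-Q)(\psi\mathbf 1_{R_0})|\lesssim N^{-\frac2d},\qquad\mathbb E\sup_{D\text{ convex}}|(Q_N-Q)(D\cap R_0)|\lesssim N^{-\frac2{d+1}}.$$
Here $\psi$ ranges over the concave functions on $R$ that are bounded by $1$ and are $1$-Lipschitz in the norm defined by $R$.

Both bounds follow from Bronshtein (1976) after putting $R$ in John position. The first class has sup-norm entropy $O(\epsilon^{-d/2})$, and Dudley's bound applies. The second has $L_1$ bracketing entropy $O(\epsilon^{-(d-1)/2})$, and Lemma 1 of Kur et al. (2019) applies. Multiplication by $\mathbf 1_{R_0}$ increases neither entropy.

## B Missing parts of Theorem 1

### B.1 The maximum of the MLE

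**Lemma 5.** *The variable $Y:=\log^+(\|\widehat f_n\|_\infty/\|f_0\|_\infty)$ satisfies $\mathbb EY^6\lesssim1$.*

*Proof.* Differentiating the likelihood of $\widehat f_n^{\,t}/\int\widehat f_n^{\,t}$ at $t=1$ gives $\mathbb P_n\log\widehat f_n=\int\widehat f_n\log\widehat f_n$. By (P6), $\mathbb P_n\log(\|\widehat f_n\|_\infty/\widehat f_n)\le C$. Markov's inequality and (P6) then show that all but $n/(4(d+1))$ observations lie in a convex set of volume at most $C/\|\widehat f_n\|_\infty$.

Form $\lfloor n/(d+1)\rfloor$ disjoint blocks of $d+1$ observations. At least half of the simplices $\Delta$ spanned by these blocks lie in that convex set. So $Y$ is at most $C$ plus twice the average of $\log^+(1/(\|f_0\|_\infty|\Delta|))$ over the blocks.

By affine invariance we may take $f_0$ isotropic. Then $\|f_0\|_\infty\gtrsim1$, and every one-dimensional marginal has density at most $1$ (Lovász and Vempala, 2007). The volume $d!\,|\Delta|$ is a product of $d$ successive altitudes, each of which is at most $t$ with probability at most $2t$. The moment bound follows. $\square$

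### B.2 Proof of Lemma 1

Put $\nu_n:=\mathbb P_n-\mathbb P_0$, $g:=\log(\widehat f_n/f_0)$ and $\bar g:=\max\{g,-2\}$. Pointwise, $\bar g+1-e^g\le-\bar g^2/4$ and $|\bar g|\lesssim|e^{g/2}-1|$. Since $\mathbb P_0e^g=1$,
$$d_X^2\le\nu_n\bar g-\tfrac14\mathbb P_0\bar g^2,\qquad\mathbb P_0\bar g^2\lesssim h^2.$$
It therefore suffices to prove, for $\Lambda\ge\frac14$ and $a\in\{\alpha,\beta\}$, that
$$\mathbb E\big[\nu_n\bar g-\Lambda\mathbb P_0\bar g^2\big]\le C\big(\Lambda^{-1}S_\alpha n^{-\alpha}+S_an^{-a}+\Lambda/n\big).\tag{13}$$
The choice $\Lambda=\frac14$, $a=\alpha$ gives the first assertion, and $a=\beta$ gives (2).

**The covering.** For each $q$, each cell $A$ of $F_q$ in $\Omega_q$, and each point $z$ of a net of $A$, put
$$R:=z+\tfrac14M_A(z),\qquad R':=z+\tfrac12M_A(z).$$
Keep only those $R$ that meet $\{F\ge q-1\}$. They cover $\mathcal P$ up to a null set, so we can choose measurable sets $R_0\subset R$ that partition $\mathcal P$ up to a null set.

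By (P1) applied to $q-L_A$, we have $q-4\le F\le q$ on $R'$. Hence the whole family of sets $R'$ has bounded overlap, and $f_0$ is constant on each of them up to a bounded factor. Write $\pi_R:=\mathbb P_0(R)$, and let $q$ always denote the level of $R$. By (P2) and (P6),
$$\sum_Rq^3\pi_R^{1-a}\lesssim S_a.\tag{14}$$

On $R'$, the function $g_R:=\log(\widehat f_n/\|f_0\|_\infty)+L_A$ is concave, is at most $Y+q$, and is within $1/n$ of $g$. Put $\bar g_R:=\max\{g_R,-2\}$, and let $s_R^2$ be the Lebesgue average of $\bar g_R^2$ over $R'$. Then
$$\nu_n\bar g-\Lambda\mathbb P_0\bar g^2\le\sum_R\xi_R+\frac{C\Lambda}n,\qquad\xi_R:=\nu_n(\bar g_R\mathbf 1_{R_0})-c\Lambda\pi_Rs_R^2.$$

**Regions with $n\pi_R\ge1$.** Let $U_R$ and $W_R$ be the two suprema in (P7), with $\nu_n$ in place of $Q_N-Q$. Condition on the binomial number $N$ of observations in $R$. Then (P7) bounds the means of the unnormalized, conditionally centered suprema, and the bounded differences inequality bounds their fluctuations by $O(\sqrt N)$ in $L^6$. Since $\|N-n\pi_R\|_6\lesssim\sqrt{n\pi_R}$,
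$$\|U_R\|_2\lesssim\pi_R(n\pi_R)^{-\frac2d},\qquad\|W_R\|_6\lesssim\pi_R(n\pi_R)^{-\frac2{d+1}}.$$

Fix a large constant $C_1$, and suppose first that $s_R\le1/C_1$. By Chebyshev's inequality, $|g_R|\le C_1s_R$ outside a $C_1^{-2}$ fraction of $R'$. The convex set $\{g_R\ge-C_1s_R\}$ must then contain $R'':=z+\frac25M_A(z)$. Otherwise it would miss half of $x+\frac1{10}M_A(z)\subset R'$ for some $x\in R''$.

Likewise $g_R\le3C_1s_R$ on $R''$, because a larger value at $x$ would force $g_R>C_1s_R$ on $(x+R'')/2$. By concavity, $g_R$ is bounded and Lipschitz on $R$, with both constants $\lesssim s_R$. Thus
$$\xi_R\le Cs_RU_R-c\Lambda\pi_Rs_R^2\le\frac{C'U_R^2}{\Lambda\pi_R}.$$

If instead $s_R>1/C_1$, we integrate over the convex superlevel sets of $g_R$ and obtain
$$\xi_R\le C(Y+q)W_R-c\pi_R\le\frac{C'(Y+q)^3W_R^3}{\pi_R^2}.$$
By Lemma 5, the Cauchy–Schwarz inequality and $a\le6/(d+1)$, the two cases give
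$$\mathbb E\,\xi_R^+\lesssim\Lambda^{-1}\pi_R(n\pi_R)^{-\alpha}+q^3\pi_R(n\pi_R)^{-a}.$$

**Regions with $n\pi_R<1$.** Here we use $\xi_R\le(Y+q)\mathbb P_n(R_0)+2\mathbb P_0(R_0)$. If $O$ is the union of these sets $R_0$, then
$$\mathbb E[Y\mathbb P_n(O)]\lesssim\|\mathbb P_n(O)\|_2\lesssim\mathbb P_0(O)+1/n.$$
Their total expected contribution is therefore $\lesssim1/n+\sum_Rq\,\pi_R(n\pi_R)^{-a}$.

Summing over all regions and using (14) proves (13). $\square$

## C Proof of Theorem 2

### C.1 Step I: Construction of the underlying density

Let $N:=\lfloor k/2\rfloor$ and $\delta:=1/\lfloor(k/2)^{1/(d-2)}\rfloor$. Divide $[-\frac12,\frac12]$ into $N$ equal intervals with midpoints $s_i$. Divide $[-\frac12,\frac12]^{d-2}$ into cubes of side $\delta$ with centers $y_j$. For $x=(s,y,z)$ in the unit cube, define
$$L_i(s):=2s_is-s_i^2,\qquad g_1:=\max_iL_i,\qquad g_2(y):=\max_j\big(2y_j\cdot y-\|y_j\|^2\big),$$
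$$F(x):=\max\{g_1(s),g_2(y)+z\},\qquad\zeta(x):=g_2(y)+z-g_1(s).$$
Then $0\le s^2-g_1\le N^{-2}/4$ and $0\le\|y\|^2-g_2\le d\delta^2/4$. Take $f_0\propto e^{-\kappa F}$ on the cube, where $\kappa=\kappa(d)>0$ is small enough that $f_0\ge c_d$. Since $F$ has at most $k$ pieces, $f_0\in\mathcal G_d(k)$.

### C.2 Step II: Adding curvature along the wall

For $0<t\le ck^{-4}$, define the convex functions
$$q_i(x):=3+N^2\big(s^2-L_i(s)\big)+\delta^{-2}\big(z+\|y\|^2-L_i(s)\big),\qquad u_i:=(q_i^+)^2,$$
$$F_t:=\max\Big\{\max_i(L_i+tu_i),\ g_2+z\Big\}.$$
For fixed $x$, the expression $L_i+tu_i$ is a function of the value $L_i(s)\in[-1,1]$, with derivative at least $1-Ctk^4>0$. The inner maximum is therefore attained at an index $i$ with $L_i(s)=g_1(s)$. For this index,
$$3+\frac\zeta{\delta^2}\le q_i\le C+\frac\zeta{\delta^2},\qquad F_t-F=\max\{tu_i,\zeta\}-\zeta^+.$$

This difference vanishes when $\zeta\le-C\delta^2$. It also vanishes when $\zeta\ge\delta^2$, because then $tu_i\le Ct\zeta^2/\delta^4\le\zeta$. Elsewhere it lies in $[0,Ct]$. Hence $\Delta:=\kappa(F_t-F)$ satisfies
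$$0\le\Delta\lesssim t,\qquad\mathbb P_0\Delta^2\lesssim t^2\delta^2.$$

Let $R$ be the part of the cube where $-\delta^2\le\zeta\le0$. Considering the points with $|s|,\|y\|\le\frac14$ shows that $|R|\gtrsim\delta^2$ when $k\ge C$. On $R$ we have $q_i\ge2$ and $F_t=L_i+tu_i$.

### C.3 Step III: Lower bound for the likelihood

Put $\rho:=(N/n)^{1/d}/\delta$. Since $n\ge k^{3d}$, we have $\rho^2\le k^{-4}$. For $x\in R$, let $T_x$ be the tangent plane of the active function $L_i+tu_i$ at $x$, and let
$$B_x:=\{x'\text{ in the cube}:F_t(x')<T_x(x')+t\rho^2\}.$$
Expanding $u_i$ about $x$, and using $q_i(x)\ge1$, gives
$$\frac{F_t(x')-T_x(x')}t\ge\min\big\{(q_i(x')-q_i(x))^2,1\big\}+N^2(s'-s)^2+\delta^{-2}\|y'-y\|^2.$$
As $\partial_zq_i=\delta^{-2}$, it follows that
$$|B_x|\lesssim\frac\rho N\,(\rho\delta)^{d-2}\,\rho\delta^2=\frac1n.$$
So each $B_x$ contains no observation with probability at least $c$.

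Let $\widetilde F$ be the supremum of $F_t$ and all the functions $T_x+t\rho^2$, $x\in R$, for which $B_x$ contains no observation. Then $\widetilde F$ is convex, lies between $F_t$ and $F_t+t\rho^2$, and equals $F_t$ at the observations. It equals $F_t+t\rho^2$ at every $x\in R$ for which $B_x$ contains no observation.

Put $\widetilde\Delta:=\kappa(\widetilde F-F)$, and compare the MLE with the density proportional to $e^{-\kappa\widetilde F}$ on the cube:
$$d_X^2\ge-\mathbb P_n\Delta-\log\mathbb P_0e^{-\widetilde\Delta}\ge-\mathbb P_n\Delta+\mathbb P_0(1-e^{-\Delta})+\mathbb P_0\big(e^{-\Delta}-e^{-\widetilde\Delta}\big).$$
Taking expectations gives $\mathbb E\,d_X^2\ge ct\rho^2\delta^2-Ct^2\delta^2$. Choose $t=c'\rho^2$ with $c'$ small. Then
$$\mathbb E\,d_X^2\gtrsim\rho^4\delta^2=(N/n)^{4/d}\delta^{-2}\asymp k^{\gamma_d}n^{-4/d}.$$

### C.4 Step IV: The Hellinger distance

Let $d\ge8$. By §5.5 we have $S_\alpha\lesssim k^{\gamma_d}(\log n)^C$, and (P4) gives $S_\beta\lesssim k^d$. In (2), take $\Lambda=C'(\log n)^C$ with $C'$ large. Since $\alpha<\beta<1$, the last three terms of (2) contribute at most half of the lower bound in Step III when $n\ge k^{C''}$. Hence $\Lambda\,\mathbb E\,h^2(\widehat f_n,f_0)\gtrsim k^{\gamma_d}n^{-4/d}$, which completes the proof. $\square$
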